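# Causally Interpretable Meta-Mediation Analysis Below the d/4 Smoothness Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Transporting each study's mediator and outcome mechanisms separately to a target population makes their heterogeneity visible. It also appears to leave every nuisance function to be learned from one study, in which case root-$n$ estimation is impossible below Hölder smoothness $d/4$ in dimension $d$. We show that many studies remove this barrier, even when they are not alike. We treat the mechanisms as random functions with an unknown distribution, and assume no similarity, clustering or low rank. With $n^\kappa$ studies of size $n$, the threshold for root-$n$ estimation of each study-specific indirect effect is $d/\{4(1+\kappa)\}$. Above it, a one-step estimator whose regressions are learned across studies is first-order equivalent to the estimator that knows every nuisance function. Below it, no estimator is root-$n$ consistent. For a discrete mediator and a target sample the size of one study, exact replicates of a single study have the same threshold. The results allow unknown study-specific case-mix, treatment assignment and missingness.

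**Keywords:** Natural indirect effect, Random-effects meta-analysis, Curse of dimensionality, Minimax theory.

## 1 Introduction

Estimating how much of a treatment effect passes through a mediator requires adjustment for covariates in both the mediator and the outcome model. Estimators based on influence functions allow these models to be fitted nonparametrically (Tchetgen Tchetgen and Shpitser, 2012). Their validity depends on how quickly the fitted models converge, and convergence slows with every added covariate.

The difficulty is acute in meta-mediation analysis. Beclin, Courrèges-Vartanian, Lefebvre and Vo (2026) combine the outcome mechanism of study $k$ with the mediator mechanism of study $p$, standardize to a target population, and analyze the resulting array of indirect effects. They keep the studies separate because fusing them would conceal heterogeneity. The apparent cost is that a large evidence base gives no more help with covariate adjustment than one study does. If the studies differ in unknown, infinite-dimensional ways, it is unclear what one of them could reveal about the bias in another.

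In this paper, we show that this cost can be avoided under a nonparametric form of the random-effects assumption. Suppose that the nuisance functions have Hölder smoothness $\alpha$ in dimension $d$, and that there are $K=n^\kappa$ studies of size $n$. We prove that the boundary for root-$n$ estimation of each transported indirect effect is

$$
\alpha=\frac{d}{4(1+\kappa)}=\frac d4\cdot\frac{\log n}{\log(nK)}. \tag{1}
$$

Any positive smoothness therefore suffices with polynomially many studies. For example, with a binary mediator and Lipschitz functions of five covariates, no root-$n$ estimator exists for a single study, but $n^\kappa$ studies suffice for any $\kappa>1/4$. The result concerns each study's own effect, rather than only an average over studies.

## 2 Transporting indirect effects from many studies

Studies $S=1,\dots,K$ record covariates $\boldsymbol C$, a binary treatment $A$, a mediator $M$ and an outcome $Y\in[0,1]$. Studies $S=K+1,\dots,P$ record no outcome. Each study has $n$ participants, and covariates are observed for $n_0\ge n$ members of the target population $S=0$.

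The covariates lie in a unit cube. The mediator space $\mathcal M$ is a unit cube or a finite set with at least two elements, and $dm$ is Lebesgue or counting measure accordingly. We write $d$ for the number of continuous coordinates of $(\boldsymbol C,M)$. The indicators $R$ and $\tilde R$ are zero when $M$ and $Y$, respectively, are observed.

**Assumption 1 (Missing at random).** $R\perp(M,Y)\mid A,\boldsymbol C,S$ and $\tilde R\perp Y\mid M,A,\boldsymbol C,R,S$.

### 2.1 Pre-existing methods

Three lines of work bear on the problem.

The first treats nuisance estimation one study at a time. Beclin et al. (2026) obtain asymptotic normality from $n^{-1/4}$ nuisance rates, which on Hölder classes require $\alpha>d/2$. The survival extension of Beclin and Vo (2026) has a condition of the same kind. For functionals such as the average treatment effect, higher-order influence functions lower the requirement to $\alpha>d/4$ (Robins et al., 2008; Liu et al., 2017). With a single study this cannot be improved (Birgé and Massart, 1995; Robins et al., 2009).

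The second shares information across tasks by assuming structure. Examples are similar parameters or nuisance functions (Bhattacharya et al., 2025), clusters (Chen and Mukherjee, 2026), and a low-dimensional shared span (Kong et al., 2020; Shi et al., 2026; Cai et al., 2026). We assume none of these. We do borrow the idea of estimating a second-moment matrix from independent observations on the same unit, which appears in Yao et al. (2005), Kong et al. (2020) and Cai et al. (2021).

The third concerns the example of Robins and Ritov (1997). Ritov et al. (2014) explain that a Bayesian with independent priors on the regression and the weights can be root-$n$ consistent under the prior, although not uniformly. That observation is our starting point, but it presumes a correct, known prior. In random-effects causal meta-analysis (Clark et al., 2023), the distribution of the mechanisms is unknown. We determine how many studies can take the place of knowing it.

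### 2.2 Estimands

In study $s$, let $\nu_s$ be the covariate density, $\pi_s^a$ the propensity score, and $\mu_s^a(m\mid\boldsymbol c)$ the mediator density under treatment $a$. Define also

$$
\rho_s^a=\mathbb P(R=0\mid a,\boldsymbol c,s),\quad
\tilde\rho_s^a=\mathbb P(\tilde R=0\mid a,\boldsymbol c,m,R=0,s),\quad
Q_s^a=\mathbb E(Y\mid a,\boldsymbol c,m,s).
$$

The estimands of Beclin et al. (2026) are

$$
\theta_{k,p}^{a,a^*}=\iint Q_k^a(\boldsymbol c,m)\,\mu_p^{a^*}(m\mid\boldsymbol c)\,\nu_0(\boldsymbol c)\,dm\,d\boldsymbol c,
\qquad
\zeta_{k,p}=\theta_{k,p}^{a,a}-\theta_{k,p}^{a,a^*},
$$

with $a\neq a^*$ in the definition of $\zeta_{k,p}$. We refer to that paper for their causal interpretation and study them as statistical functionals. The case $k=p$ gives a study's own indirect effect in the target population.

### 2.3 Statistical assumptions

**Assumption 2 (Smoothness and positivity).** The functions $\nu_s,\pi_s^a,\rho_s^a,\tilde\rho_s^a,\mu_s^a,Q_s^a$ have Hölder norm of order $\alpha$ at most $B$ in their continuous arguments. All except $Q_s^a$ are at least $1/B$.

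We call $(\mu_s^0,\mu_s^1)$ the *mediator mechanism* of study $s$, and the conditional law of $Y$ given $(A,\boldsymbol C,M)$ its *outcome mechanism*.

**Assumption 3 (Nonparametric random effects).** The functions $\nu_s,\pi_s^a,\rho_s^a,\tilde\rho_s^a$ are non-random. Each study draws its pair of mechanisms independently of the other studies. For some laws $\Gamma_M$ and $\Gamma_Y$, the law of each pair has a density between $1/B$ and $B$ with respect to $\Gamma_M\otimes\Gamma_Y$. Given the mechanisms, participants are sampled independently.

All these objects are unknown and may change with $n$. Probabilities refer to both the mechanisms and the participants.

*Remark 2.1.* The simplest case has independent, identically distributed mediator effects and, independently of them, independent, identically distributed outcome effects. This is a functional analogue of the crossed random-effects model of Beclin et al. (2026). The density in Assumption 3 also permits the two mechanisms to be correlated and to depend on the study's case-mix. The laws $\Gamma_M$ and $\Gamma_Y$ are unrestricted beyond Assumption 2, so any two studies may differ by a constant amount.

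### 2.4 Data-adaptive estimation strategy

**One-step estimator.** Put $I^a=1(A=a,R=0)$ and $\tilde I^a=I^a1(\tilde R=0)$. The corresponding sub-densities are $f_s^a=\nu_s\pi_s^a\rho_s^a$ and $\tilde f_s^a=f_s^a\mu_s^a\tilde\rho_s^a$. Fix $k,p,a,a^*$, abbreviate $Q=Q_k^a$ and $\mu=\mu_p^{a^*}$, and set

$$
\Omega=\nu_0\mu/\tilde f_k^a,\qquad W=\nu_0/f_p^{a^*},\qquad b=\int Q\mu\,dm .
$$

With $\mathbb P_s$ denoting an average over sample $s$, the one-step estimator of Beclin et al. (2026) is

$$
\hat\theta=\mathbb P_0\hat b+\mathbb P_k\{\tilde I^a\hat\Omega\,(Y-\hat Q)\}+\mathbb P_p\{I^{a^*}\hat W\,(\hat Q-\hat b)\}, \tag{2}
$$

where we take $\hat b=\int\hat Q\hat\mu\,dm$. The *oracle estimator* $\theta^{\rm or}$ is (2) with the true functions.

We cross-fit (2) over two halves of each sample and clip the result to $[-1,2]$. Each training half is divided into three parts. The first two give $\hat Q$ and $\hat\mu$ through Algorithm 1 below. The third gives $\hat\Omega$ and $\hat W$ as ratios of pilot estimates of $\nu_0$, $f_p^{a^*}$, $f_p^{a^*}\mu$ and $\tilde f_k^a$. A *pilot estimate* is the empirical wavelet projection at resolution $2^{j_1}\asymp n^{1/(4d)}$, replaced by $1$ if it is not everywhere positive.

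**Learning a mechanism across studies.** The bias of (2) consists of inner products between regression errors and weight errors. These are usually bounded by products of norms. Now let $q$ be a bounded random function. The operator $\mathbb E(q\otimes q)$ has bounded trace, so only $O(1/\lambda)$ of its eigenvalues exceed $\lambda$. The part of $q$ outside that eigenspace need not be small. Yet its inner product with any fixed $g$ has mean square at most $\lambda\|g\|^2$. We learn such an eigenspace from other studies, and fit the study of interest within it.

Both regressions have the following form. There is a study of interest, labeled $*$, and there are $L=\lceil n^\kappa\rceil-1$ auxiliary studies. Each participant supplies $(I,X,X',Y)$, with $I\in\{0,1\}$ and $Y\in[0,1]$. Given the mechanisms, for all $g$,

$$
\mathbb E\{Ig(X')\}=\int f_sg,\qquad \mathbb E\{IYg(X)\}=\int f_sq_sg , \tag{3}
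$$

where the integrals are over $[0,1]^d$. We want to estimate $q_*$. By Assumption 1, the following choices satisfy (3). Here $M'$ is an artificial uniform variable, and for finite $\mathcal M$ each value $m$ is fitted separately.

| $q_s$ | $\mathcal M$ | $I$ | $X$ | $X'$ | Response |
|---|---|---|---|---|---|
| $Q_s^a(\cdot,m)$ | finite | $\tilde I^a1(M=m)$ | $\boldsymbol C$ | $\boldsymbol C$ | $Y$ |
| $Q_s^a$ | cube | $\tilde I^a$ | $(\boldsymbol C,M)$ | $(\boldsymbol C,M)$ | $Y$ |
| $\mu_s^{a^*}(m\mid\cdot)$ | finite | $I^{a^*}$ | $\boldsymbol C$ | $\boldsymbol C$ | $1(M=m)$ |
| $\mu_s^{a^*}$ | cube | $I^{a^*}$ | $(\boldsymbol C,M)$ | $(\boldsymbol C,M')$ | $1$ |

Use a compactly supported orthonormal wavelet basis of $L_2[0,1]^d$ with regularity above $d$. Let $\phi_j$ be the vector of basis functions at level $j\ge0$, where level $0$ includes the scaling functions. Let $\mathsf P_j$ and $\mathsf P_{\le j}$ be the associated projections, and let $k_j(x,y)$ be the kernel of $\mathsf P_{\le j}$. Set

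$$
\gamma=\frac d{4(1+\kappa)},\quad N=nL,\quad \ell=e^{\sqrt{\log n}},\quad D_j=2^{jd},\quad F_j=2^{-2j\gamma}.
$$

Let $j_0$ and $J$ be the largest integers with $D_{j_0}\le n/\ell$ and $D_J\le N/\ell$. Levels $j_0<j\le J$ are called *fine*. Put $\epsilon=F_J^2$, $\lambda_j=\epsilon/F_j$ and $T=2\lceil\log n\rceil$.

Divide the available data of each study into $O(\log^2n)$ batches of size $n'\asymp n/\log^2n$. Every new copy of a statistic below uses fresh batches.

> **Algorithm 1. Cross-study regression**
>
> 1. Compute pilot estimates $\hat f_s$ from $(I,X')$. For a batch of study $s$, define
> $$\mathbb Y_sg=\frac1{n'}\sum_i I_iY_i\frac{g(X_i)}{\hat f_s(X_i)},\qquad \mathbb X_sg=\frac1{n'}\sum_i I_i\frac{g(X_i')}{\hat f_s(X_i')}.$$
> For fine $j$, let $\hat Z_j$ have rows $L^{-1/2}(\mathbb Y_s\phi_j)^\top$, $s=1,\dots,L$.
>
> 2. From two copies, form $\hat G_j=(\hat Z_j\hat Z_j'^\top+\hat Z_j'\hat Z_j^\top)/2$. Let $U_j$ have one row $v^\top/\sqrt{l}$ for each orthonormal eigenvector $v$ of $\hat G_j$ whose eigenvalue $l$ is at least $\lambda_j$. Keep $U_j$ fixed from now on.
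>
> 3. A copy of the feature vector $\hat\psi$ stacks $\phi_0,\dots,\phi_{j_0}$ and, for fine $j$, $\hat\psi_j=U_j\hat Z_j\phi_j$.
>
> 4. A copy of $\hat\omega$ is $\hat\omega^{(T)}$, where $\hat\omega^{(0)}=1$ and $\hat\omega^{(i+1)}=1+(1-\hat u^{(i)})\hat\omega^{(i)}$. Each $\hat u^{(i)}$ is a new copy of $\hat u(x)=L^{-1}\sum_{s=1}^L\mathbb X_sk_J(x,\cdot)$.
>
> 5. Start from $\vartheta_0=0$. For $t=0,\dots,T$, set $\hat q_t=\hat\omega_t\,\hat\psi_t^\top\vartheta_t$ with new copies $\hat\omega_t,\hat\psi_t$. If $t<T$, take another copy $\hat\psi_t'$ and update
> $$\vartheta_{t+1}=\vartheta_t+\mathbb Y_*\hat\psi_t'-\mathbb X_*(\hat\psi_t'\hat q_t).$$
>
> **Return** $\hat q=\hat q_T$.

The estimated features can be much noisier than the functions they estimate, which is why independent copies are used. The factor $\hat\omega$ undoes the average design of the auxiliary studies. Inverting a design through a series with independent factors is a device from higher-order influence functions (Robins et al., 2008).

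**Asymptotic properties.**

**Theorem 1.** *Fix $\kappa>0$. Suppose that $K\ge n^\kappa$ and that Assumptions 1–3 hold with $\alpha>d/\{4(1+\kappa)\}$. There are constants $C,c>0$ such that, for all large $n$ and all $k\le K$, $p\le P$ and $a,a^*\in\{0,1\}$,*

$$
n\,\mathbb E\big(\hat\theta_{k,p}^{a,a^*}-\theta_{k,p}^{a,a^*,\rm or}\big)^2\le Ce^{-c\sqrt{\log n}} .
$$

*The bound is uniform over the model. The estimator does not depend on $\alpha$, $B$, $\Gamma_M$ or $\Gamma_Y$.*

Thus (2) has the influence function derived by Beclin et al. (2026), although its nuisance estimates may converge far more slowly than $n^{-1/4}$. Differences of the $\theta$'s give the same conclusion for direct and total effects.

### 2.5 Lower bounds

**Theorem 2.** *Fix $\alpha>0$ and a sufficiently large $B$. There is $c>0$ such that, in each case below and for every estimator $\hat\zeta$, some distribution satisfying Assumptions 1 and 2 has*

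$$
\mathbb P\big\{|\hat\zeta-\zeta_{k,p}|\ge c\,(nN_0)^{-2\alpha/(4\alpha+d)}\big\}\ge1/4 .
$$

*(a) Assumption 3 holds and $N_0=nP$. The target density is known, as are the case-mix, treatment and missingness functions.*

*(b) The mediator is discrete, $n_0=n$ and $N_0=nK$, with $P$ arbitrary. All studies have the same outcome mechanism and the same known mediator mechanism.*

*(c) The pairs of mechanisms are independent and identically distributed, with unrestricted dependence within a pair. Here $k=p$ and $N_0=n$, whatever $K$ and $P$ are.*

When $N_0\asymp n^{1+\kappa}$, this lower bound is of larger order than $n^{-1/2}$ exactly when $\alpha<d/\{4(1+\kappa)\}$. Theorems 1 and 2(a) therefore prove (1) whenever $P\asymp K$.

Part (b) gives the same threshold with any number of mediator-only studies. It also shows that, in its setting, replacing heterogeneous studies by exact replicates does not lower the threshold. Part (c) shows that some restriction like Assumption 3 is necessary. Without one, no number of studies gives root-$n$ estimation below $d/4$.

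## 3 Meta-analysis of standardized effect estimates

Fix probability weights $(w_k)$ and $(w_p')$. The ANOVA decomposition of Beclin et al. (2026) uses the weighted mean $\zeta$ of the array, its row and column means $\zeta_{k,\cdot}$ and $\zeta_{\cdot,p}$, and the components

$$
\xi^2=\sum_kw_k(\zeta_{k,\cdot}-\zeta)^2,\qquad
\eta^2=\sum_pw_p'(\zeta_{\cdot,p}-\zeta)^2,
$$

$$
\iota^2=\sum_{k,p}w_kw_p'(\zeta_{k,p}-\zeta_{k,\cdot}-\zeta_{\cdot,p}+\zeta)^2 .
$$

These measure outcome-related heterogeneity, mediator-related heterogeneity and interaction.

Let $\sigma_{k,p}^2$ be the variance of $\sqrt n\,\zeta_{k,p}^{\rm or}$ given the mechanisms. Estimate it by $\hat\sigma_{k,p}^2=n\sum_s\hat v_s/n_s$. The sum is over the distinct samples among $0,k,p$, with sizes $n_s$, and $\hat v_s$ is the sample variance of the summands that sample $s$ contributes to $\hat\zeta_{k,p}$.

**Corollary 1.** *Under the conditions of Theorem 1:*

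*(i) If $\sigma_{k,p}$ is bounded away from zero, then $\sqrt n(\hat\zeta_{k,p}-\zeta_{k,p})/\hat\sigma_{k,p}$ converges in law to $\mathcal N(0,1)$.*

*(ii) The plug-in estimators of $\zeta,\xi,\eta,\iota$ have mean squared error $O(1/n)$. They differ from their oracle versions by $o(1/n)$ in mean square.*

## 4 Conclusion

Separate transport of heterogeneous studies does not confine covariate adjustment to the sample size of one study. Under nonparametric random effects, the smoothness needed for root-$n$ inference on each study's indirect effect is determined by the total number of participants through (1).

The results have limits. The guarantee averages over the random mechanisms, and Theorem 2(c) shows that it cannot hold for every fixed configuration. We use one smoothness index for all nuisance functions. We settle neither the boundary case of (1) nor the exact minimax rate below it, and we do not claim that the rates in Corollary 1(ii) are optimal. Finally, the theory is asymptotic and Algorithm 1 splits the data heavily. We have not evaluated it numerically.

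## Appendix A. Notation and preliminary bounds

In Appendices A–D, decrease $\alpha$ if necessary and fix non-integers $\beta,\alpha$ with $\gamma<\beta<\alpha<d/4$. Throughout, $n$ is large. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, where $C$ never depends on the iteration index. An event has *overwhelming probability* if its complement has probability $O(n^{-r})$ for every $r$. Unmarked norms are $L_2$, Euclidean or operator norms.

**Standard facts.** We use the following properties of boundary-corrected wavelets (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). The multiplier bound is in Triebel (1983, Section 3.3.2).

- Level $j$ has at most $CD_j$ functions, each bounded by $CD_j^{1/2}$, and boundedly many are nonzero at any point. Also $\mathsf P_{\le j}1=1$ and $|k_j(x,y)|\le CD_j1(|x-y|\le C2^{-j})$.
- For $t\in\{\alpha,\beta\}$, $\|g\|_{C^t}\asymp\sup_j2^{jt}\|\mathsf P_jg\|_\infty$.
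- The norm $\|g\|_\gamma^2=\sum_j\|\mathsf P_jg\|^2/F_j$ is equivalent to the Sobolev norm of order $\gamma$. It satisfies $\|vg\|_\gamma\le C\|v\|_{C^\beta}\|g\|_\gamma$.

We also use the matrix Bernstein inequality (Tropp, 2012). Let $\Xi_i$ be independent centered $r_1\times r_2$ matrices of norm at most $\varrho$, and let $v=\max(\|\sum\mathbb E\Xi_i\Xi_i^\top\|,\|\sum\mathbb E\Xi_i^\top\Xi_i\|)$. Then

$$
\mathbb P\big(\|\textstyle\sum\Xi_i\|>t\big)\le(r_1+r_2)\exp\{-t^2/(2v+2\varrho t/3)\}.
$$

**Tuning parameters.** Put $\delta^2=1/(n\epsilon)\asymp\ell^{-1/(1+\kappa)}$. Then $\delta$ tends to zero faster than every negative power of $\log n$, and more slowly than every negative power of $n$. Moreover, $D_{j_0}\le C\delta^2n$ and $D_J\le C\delta^2N$.

Since $4\gamma<d$, every fine level satisfies $F_j^2/\epsilon\le D_J/D_{j_0}\le CL$ and $D_jF_j^2\le D_J\epsilon$. Hence

$$
\frac1n=\delta^2F_j\lambda_j,\qquad
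\frac{F_j}L\le C\lambda_j,\qquad
\frac1{N\lambda_j}\le\frac C{nF_j}=C\delta^2\lambda_j,\qquad
\frac{D_j}{N\lambda_j}\le\frac{C\delta^2}{F_j}. \tag{A.1}
$$

Cauchy–Schwarz gives, for all $h$ and $g$,

$$
|\langle h-\mathsf P_{\le J}h,g\rangle|\le\epsilon^{1/2}\|h\|_\gamma\|g\|_\gamma . \tag{A.2}
$$

**Pilot estimates.** By Hoeffding's inequality, with overwhelming probability a pilot estimate has $C^\beta$ error $\lesssim2^{-j_1(\alpha-\beta)}+2^{j_1(\beta+d)}n^{-1/2}$. Both terms are negative powers of $n$. Thus, for some $c_0>0$ and with overwhelming probability, the functions $u_s=f_s/\hat f_s$ satisfy

$$
\|u_s-1\|_{C^\beta}\le n^{-c_0}\qquad(s=*,1,\dots,L). \tag{A.3}
$$

On this event, given the pilots and mechanisms, $\mathbb Y_sg$ and $\mathbb X_sg$ have means $\langle u_sq_s,g\rangle$ and $\langle u_s,g\rangle$. Their variances are $\lesssim\|g\|^2/n$.

Appendices B and C prove the following property of Algorithm 1. Its point is that the error is almost parametric against any fixed smooth function.

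**Proposition 1.** *In model (3), suppose that the $f_s$ are non-random and bounded below, and that $f_s$ and $q_s$ are bounded in $C^\alpha$. Suppose that the mechanisms are independent, and that the law of mechanism $*$ is at most a constant times the law of each auxiliary mechanism. Then there is an event $\mathcal E$ of overwhelming probability such that $e=(\hat q-q_*)1_{\mathcal E}$ splits as $e=\mathsf b+\mathsf w$, where for every fixed $g$:*

1. *$\sup_x\mathbb E\{\mathsf b(x)^2+\mathsf w(x)^2\}\lesssim1$ and $\mathbb E\|e\|^2\lesssim\delta^2$;*
2. *$\mathbb E\langle\mathsf b,g\rangle^2\lesssim\epsilon\|g\|_\gamma^2$ and $\mathbb E\|\mathsf b\|_\gamma^2\lesssim1$;*
3. *$\mathbb E(\langle\mathsf w,g\rangle^2\mid\text{mechanisms})\le n^{-1}\int Vg^2$, where $V\ge0$ is determined by the mechanisms and $\sup_x\mathbb EV(x)\lesssim1$.*

## Appendix B. The learned features

Let $\mathcal F$ be generated by the pilots, the auxiliary mechanisms and the batches of Step 2. The pilots use only $(I,IX')$, whose law does not depend on the mechanisms. So mechanism $*$ is independent of $\mathcal F$. For a random function $h$, define

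$$
[h]_\infty^2=\sup_x\mathbb E\{h(x)^2\mid\mathcal F\},\qquad
[h]_{\rm w}^2=\sup_{\|g\|_\gamma\le1}\frac{\mathbb E(\langle h,g\rangle^2\mid\mathcal F)}{\epsilon},\qquad
[h]_{\rm s}^2=\mathbb E(\|h\|_\gamma^2\mid\mathcal F),
$$

and put $[h]=[h]_\infty+[h]_{\rm w}$.

Let $Z_j$ have rows $L^{-1/2}\langle u_sq_s,\phi_j\rangle^\top$, and write $E_j=\hat Z_j-Z_j$. Given the pilots and mechanisms, the rows of $E_j$ are independent and centered. Hence, for fixed vectors $v$ and $y$,

$$
\mathbb E(v^\top E_jy)^2\lesssim\|v\|^2\|y\|^2/N . \tag{B.1}
$$

The mean features are $\psi_j=U_jZ_j\phi_j$, with Gram matrices $\Sigma_j=\int\psi_j\psi_j^\top$. Let $\Pi_j$ project onto the span of $\psi_j$; we use the same symbol for the projection of coefficient vectors. Put

$$
\mathsf P=\mathsf P_{\le j_0},\qquad \Pi=\mathsf P+\sum_{j\ \rm fine}\Pi_j,\qquad \bar u=L^{-1}\sum_{s=1}^Lu_s .
$$

**Lemma 1.** *On an $\mathcal F$-measurable event $\mathcal E$ of overwhelming probability, (A.3) holds and, for all fine $j$,*

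$$
\|\Sigma_j-\mathrm{Id}\|\lesssim\delta,\qquad\sup_x\|\psi_j(x)\|^2\le CF_j/\lambda_j . \tag{B.2}
$$

*On the same event, $r_0=(1-\Pi)(\bar uq_*)$ satisfies $[r_0]+[r_0]_{\rm s}\lesssim1$.*

*Proof.* Work on (A.3), fix a fine level, and drop the subscript $j$. The functions $u_sq_s$ are bounded in $C^\beta$, so

$$
\|Z\phi(x)\|^2=L^{-1}\sum_s\{\mathsf P_j(u_sq_s)(x)\}^2\le CF . \tag{B.3}
$$

*Step 1: the sampling noise.* Condition on the pilots and mechanisms. For a fixed projection $\Lambda$ of rank at most $r$, we claim that with overwhelming probability

$$
\|E\Lambda\|^2\lesssim(L+r)/N . \tag{B.4}
$$

Each row of $E\Lambda$ is $L^{-1/2}$ times an average of $n'$ centered vectors. These vectors have squared norm at most $CD$ and second moment at most $C\Lambda$. Bernstein's inequality and $D\le N$ bound each squared row norm by $\lesssim r/N+D/(nN)\lesssim(L+r)/N$. The second-moment matrices of the rows sum to a matrix of norm $\lesssim1/n=L/N$. Truncate the rows at the preceding bound and apply Bernstein's inequality to their outer products. This gives (B.4).

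*Step 2: the Gram matrix.* Let $G=ZZ^\top$, and let $E,E'$ be the two independent errors in $\hat G$. Apply (B.4) with the projection onto the row space of $Z$, which has rank at most $L$. For all $v$,

$$
|v^\top EZ^\top v|\lesssim n^{-1/2}\|v\|(v^\top Gv)^{1/2},
$$

and the same holds for $E'$. Next apply (B.4) to $E$ with the projection onto the row space of $E'$, and to $E'$ with the identity. By (A.1),

$$
\|EE'^\top\|\lesssim n^{-1/2}(n^{-1}+D/N)^{1/2}\lesssim\delta^2\lambda .
$$

Since $n^{-1/2}\le\delta\lambda^{1/2}$, we obtain, simultaneously for all $v$,

$$
|v^\top(\hat G-G)v|\lesssim\delta\,(v^\top Gv+\lambda\|v\|^2). \tag{B.5}
$$

By construction, $U\hat GU^\top=\mathrm{Id}$ and $\|U\|^2\le1/\lambda$. Taking $v=U^\top y$ in (B.5) proves the first part of (B.2), because $\Sigma=UGU^\top$. The second part follows from (B.3).

Now let $\Lambda$ project onto the retained eigenvectors, and put $Z^\perp=(\mathrm{Id}-\Lambda)Z$. On the range of $\mathrm{Id}-\Lambda$ we have $v^\top\hat Gv\le\lambda\|v\|^2$. So (B.5) gives $\|Z^\perp\|^2\le3\lambda$. The row space of $\Lambda Z$ is the range of $\Pi_j$, and therefore

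$$
Z(\mathrm{Id}-\Pi_j)=Z^\perp(\mathrm{Id}-\Pi_j),\qquad Z\Pi_j=\Lambda Z+Z^\perp\Pi_j . \tag{B.6}
$$

*Step 3: passage to study $*$.* Let $H=\mathbb E(Z^\top Z\mid\text{pilots})$. Given the pilots, the rows of $Z$ are independent, with squared norms at most $CF/L\le C\lambda$. Put $\lambda'=\lambda\log^2n$ and conjugate their outer products by $(H+\lambda'\mathrm{Id})^{-1/2}$. The resulting summands have norm and total variance $O(\log^{-2}n)$. Bernstein's inequality gives, with overwhelming probability,

$$
H\preceq2Z^\top Z+\lambda'\mathrm{Id}.
$$

For an $\mathcal F$-measurable vector $y$, Jensen's inequality and the comparison of laws now yield

$$
\mathbb E\{\langle\bar uq_*,y^\top\phi\rangle^2\mid\mathcal F\}
\le\frac1L\sum_s\mathbb E\{\langle u_sq_*,y^\top\phi\rangle^2\mid\mathcal F\}
\le Cy^\top Hy
\lesssim\|Zy\|^2+\lambda\|y\|^2 . \tag{B.7}
$$

This is the step that lets studies with different, unknown designs inform one another.

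Take $y=(\mathrm{Id}-\Pi_j)\langle g,\phi\rangle$. By (B.6), the right side of (B.7) is $\lesssim\lambda_j\|\mathsf P_jg\|^2$. Sum over the $O(\log n)$ fine levels and use (A.2) above level $J$. This proves $[r_0]_{\rm w}\lesssim1$.

Next take $y=\Pi_j\phi(x)$. Then $\|y\|^2=\psi_j(x)^\top\Sigma_j^{-1}\psi_j(x)\le CF/\lambda$. By (B.3) and (B.6), $\|Zy\|^2\le CF$. So $[\Pi_j(\bar uq_*)]_\infty^2\lesssim F_j$. Both $\bar uq_*$ and $\mathsf P(\bar uq_*)$ are bounded, and hence $[r_0]_\infty\lesssim1$.

Finally, $\Pi$ acts as an orthogonal projection within each level, so $\|r_0\|_\gamma\le\|\bar uq_*\|_\gamma\le C$. $\square$

## Appendix C. Proof of Proposition 1

We condition on $\mathcal F$ and work on $\mathcal E$.

**Operator bounds.** Multiplication by a fixed function $v$ increases each of the three seminorms by a factor of at most $C\|v\|_{C^\beta}$. The projection $\mathsf P$ increases each by at most a constant factor.

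Suppose that $h=\sum_{j\ \rm fine}\psi_j^\top y_j$, with $\mathbb Ey_jy_j^\top\preceq\sigma^2\lambda_j\mathrm{Id}$. By (B.2),

$$
\mathbb E\{\psi_j(x)^\top y_j\}^2\le C\sigma^2F_j,\qquad
\mathbb E\langle\psi_j^\top y_j,g\rangle^2\le2\sigma^2\lambda_j\|\mathsf P_jg\|^2 .
$$

Summing over levels gives

$$
[h]+[h]_{\rm s}\lesssim\sigma . \tag{C.1}
$$

For any random $h$, the vectors $y_j=\langle\psi_j,h\rangle$ meet this second-moment condition with $\sigma=C[h]_{\rm w}$. Indeed, $\|v^\top\psi_j\|_\gamma^2\le2\|v\|^2/F_j$.

Define $\mathsf Sh=\mathsf Ph+\sum_j\psi_j^\top\langle\psi_j,h\rangle$. The projection $\Pi$ has the same expression with $\Sigma_j^{-1}$ inserted. So (C.1) and (B.2) give

$$
[\mathsf Sh]\lesssim[h],\qquad[(\mathsf S-\Pi)h]\lesssim\delta[h],\qquad[(\Pi-\mathsf P)h]_{\rm s}\lesssim[h]_{\rm w}. \tag{C.2}
$$

**Local noise.** Call a random function $z$ *local of size $\sigma$* if $[z]_\infty\le\delta\sigma$ and

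$$
\mathbb E(\langle z,g\rangle^2\mid\text{mechanism }*)\le n^{-1}\int Vg^2\quad\text{for all }g,
$$

where $V\ge0$ is determined by mechanism $*$ and $\sup_x\mathbb EV(x)\le\sigma^2$. Then $[z]\le2\delta\sigma$.

Sizes are subadditive, by weighted Cauchy–Schwarz. Multiplication by a fixed $v$ multiplies the size by at most $\|v\|_\infty$. Applying $\mathsf P$ multiplies it by at most a constant, because

$$
(\mathsf Pg)(x)^2\le C\int|k_{j_0}(x,y)|\,g(y)^2\,dy . \tag{C.3}
$$

**The design correction.** Put $\tilde u=\mathsf P_{\le J}\bar u$, so that $\|\tilde u-1\|_{C^\beta}\le Cn^{-c_0}$. Each copy of $\hat u$ has mean $\tilde u$ and pointwise variance $\lesssim D_J/N\lesssim\delta^2$. Also $\operatorname{Var}\langle\hat u,g\rangle\lesssim\|g\|^2/N$.

The mean of $\hat\omega^{(i)}$ is $\omega^{(i)}=\sum_{l=0}^i(1-\tilde u)^l$. By independence and induction, $[\hat\omega^{(i)}]_\infty\le2$. Moreover,

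$$
\hat\omega^{(i+1)}-\omega^{(i+1)}=(1-\tilde u)(\hat\omega^{(i)}-\omega^{(i)})-(\hat u^{(i)}-\tilde u)\hat\omega^{(i)} .
$$

Writing $\omega=\omega^{(T)}$ and summing this recursion, we obtain

$$
\|\omega-1\|_{C^\beta}\le Cn^{-c_0},\qquad[\hat\omega-\omega]_\infty\lesssim\delta,\qquad\mathbb E\langle\hat\omega-\omega,g\rangle^2\lesssim\|g\|^2/N . \tag{C.4}
$$

Set $h^\circ=\Pi(\bar uq_*)$ and

$$
r=q_*-\omega h^\circ=(1-\omega\bar u)q_*+\omega r_0 .
$$

We have $1-\omega\bar u=(1-\tilde u)^{T+1}-\omega(\bar u-\tilde u)$. The first term is uniformly at most $1/n$. For the second, (A.2) gives $|\langle\bar u-\tilde u,\omega q_*g\rangle|\le C\epsilon^{1/2}\|g\|_\gamma$. Together with Lemma 1, this proves

$$
[r]+[r]_{\rm s}\lesssim1 . \tag{C.5}
$$

**Noise in the fitted function.** Let $\psi$ be the mean of $\hat\psi$, and define

$$
h_t=\psi^\top\vartheta_t,\qquad\hat h_t=\hat\psi_t^\top\vartheta_t,\qquad\tilde h_t=h_t-h^\circ,\qquad\sigma_t=1+[\tilde h_t].
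$$

Lemma 1 gives $[h_t]_\infty\lesssim\sigma_t$. Put $A_t=\sum_{j\ \rm fine}\|\vartheta_{t,j}\|^2/F_j$. By (B.2), $A_t\le2\|(1-\mathsf P)h_t\|_\gamma^2$. Since $\|h^\circ\|_\gamma\le C$, (C.2) gives $\mathbb EA_t\lesssim\sigma_t^2$.

Now $\hat h_t-h_t=\sum_j\vartheta_{t,j}^\top U_jE_j\phi_j$, with fresh errors $E_j$. Given the past and mechanism $*$, (B.1) and (A.1) yield

$$
\operatorname{Var}\hat h_t(x)\lesssim\sum_j\frac{\|\vartheta_{t,j}\|^2D_j}{N\lambda_j}\lesssim\delta^2A_t,\qquad
\operatorname{Var}\langle\hat h_t,g\rangle\lesssim\sum_j\frac{\|\vartheta_{t,j}\|^2\|g\|^2}{N\lambda_j}\lesssim\frac{A_t\|g\|^2}n .
$$

So $\hat h_t-h_t$ is local of size $\lesssim\sigma_t$. By (C.4) and independence, so is $(\hat\omega_t-\omega)\hat h_t$. Therefore

$$
e_t:=\hat q_t-q_*=\omega\tilde h_t+\mathsf w_t-r, \tag{C.6}
$$

where $\mathsf w_t=\omega(\hat h_t-h_t)+(\hat\omega_t-\omega)\hat h_t$ is local of size $\lesssim\sigma_t$. In particular, $[e_t]\lesssim\sigma_t$.

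**Noise in the update.** Given the past, mechanism $*$ and $\hat q_t$, the increment of $\vartheta_t$ has mean $-\langle\psi,u_*e_t\rangle$. Let $y_t$ be the centered increment, and put $\mathsf m_t=\psi^\top y_t$. For any fixed $g$, the conditional variance satisfies

$$
\operatorname{Var}\{\mathbb Y_*g-\mathbb X_*(g\hat q_t)\}\lesssim n^{-1}\int g^2(1+\hat q_t^2). \tag{C.7}
$$

Apply this first to $\mathsf Pg$, using (C.3). Then apply it to $k_{j_0}(x,\cdot)$, whose squared norm is at most $C\delta^2n$. These two bounds show that $\mathsf P\mathsf m_t$ is local of size $\lesssim\sigma_t$.

Now take a fine level $j$ and a unit vector $v$. By (B.1), (B.2) and (A.1),

$$
\mathbb E\|v^\top\hat\psi_{t,j}'\|^2\lesssim1+D_j/(N\lambda_j)\lesssim1/F_j .
$$

The copy $\hat\psi_t'$ is independent of $\hat q_t$. Split $v^\top y_{t,j}$ into the sampling error in study $*$ and the term $-\langle v^\top(\hat\psi_{t,j}'-\psi_j),u_*e_t\rangle$. Bounding these by (C.7) and (B.1), respectively, gives

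$$
\mathbb E(v^\top y_{t,j})^2\lesssim\frac{\sigma_t^2}{nF_j}+\frac{\sigma_t^2}{N\lambda_j}\lesssim\delta^2\sigma_t^2\lambda_j .
$$

By (C.1), we conclude that $[\mathsf m_t]\lesssim\delta\sigma_t$.

**Contraction.** The update reads $\tilde h_{t+1}=\tilde h_t-\mathsf S(u_*e_t)+\mathsf m_t$. Using $\Pi\tilde h_t=\tilde h_t$ and (C.6),

$$
\tilde h_{t+1}=(\Pi-\mathsf S)\tilde h_t+\mathsf S\{(1-u_*\omega)\tilde h_t\}+\mathsf S\{u_*(r-\mathsf w_t)\}+\mathsf m_t . \tag{C.8}
$$

Since $\|1-u_*\omega\|_{C^\beta}\le Cn^{-c_0}$, the preceding bounds give $[\tilde h_{t+1}]\lesssim\delta[\tilde h_t]+1$. The factor $\delta$ absorbs every power of $\log n$. Hence

$$
[\tilde h_{t+1}]\le\tfrac13[\tilde h_t]+C(\log n)^C .
$$

Initially $[\tilde h_0]=[h^\circ]\lesssim\epsilon^{-1/2}\le\sqrt n$. Thus $\sigma_t\lesssim1$ for all $t\ge T/2$.

**Splitting the error.** Let $\mathcal Lh=\mathsf P\{(1-u_*\omega)h\}$. This operator reduces both $[\cdot]_{\rm s}$ and the size of local noise by a factor of at least $3$. Applying $\mathsf P$ to (C.8) gives

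$$
\mathsf P\tilde h_{t+1}=\mathcal L\mathsf P\tilde h_t+\mathsf P\{(1-u_*\omega)(1-\mathsf P)\tilde h_t+u_*r\}+\mathsf P(\mathsf m_t-u_*\mathsf w_t).
$$

For $t\ge T/2$, the middle term has $[\cdot]_{\rm s}\lesssim1$ by (C.2) and (C.5). The last term is local of size $\lesssim1$. So

$$
z=\sum_{t=T/2}^{T-1}\mathcal L^{T-1-t}\,\mathsf P(\mathsf m_t-u_*\mathsf w_t)
$$

is local of size $\lesssim1$. The starting value satisfies $[\mathsf P\tilde h_{T/2}]_{\rm s}\lesssim F_{j_0}^{-1/2}\le n^{1/4}$, and $\mathcal L^{T/2}$ reduces this by a factor of at least $n$. Treating the fine part of $\tilde h_T$ by (C.2), we obtain $[\tilde h_T-z]_{\rm s}\lesssim1$.

Define

$$
\mathsf w=\omega z+\mathsf w_T,\qquad\mathsf b=\omega(\tilde h_T-z)-r ,
$$

and set both to zero outside $\mathcal E$. By (C.6), their sum is $e$. The function $\mathsf w$ is local of size $\lesssim1$, and $[\mathsf b]+[\mathsf b]_{\rm s}\lesssim1$. It follows that

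$$
\mathbb E\|\mathsf P_j\mathsf b\|^2\lesssim\min(\epsilon D_j/F_j,\,F_j).
$$

Splitting the sum over $j$ where $D_j/F_j\asymp\sqrt n$ shows that $\mathbb E\|\mathsf b\|^2$ is bounded by a negative power of $n$. Also $\mathbb E\|\mathsf w\|^2\lesssim\delta^2$.

Finally, remove the conditioning on $\mathcal F$, replacing $V$ by $\mathbb E(V1_{\mathcal E}\mid\text{mechanisms})$. This proves all three assertions. $\square$

## Appendix D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* It suffices to treat one of the two cross-fitting terms. For finite $\mathcal M$, norms and inner products include a sum over $m$.

Let $\mathcal G$ be generated by all mediator mechanisms. Their marginal laws are independent and mutually comparable, so Proposition 1 applies to $\hat\mu$. Given $\mathcal G$, the designs $\tilde f_s^a$ are fixed. The outcome mechanisms are then independent, with densities between $B^{-2}$ and $B^2$ relative to $\Gamma_Y$. So Proposition 1 applies to $\hat Q$ conditionally on $\mathcal G$. Write the two errors as

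$$
e_\mu=\mathsf b_\mu+\mathsf w_\mu,\qquad e_Q=\mathsf b_Q+\mathsf w_Q .
$$

Define $\Delta_1=\tilde f_k^a(\Omega-\hat\Omega)$ and $\Delta_2=f_p^{a^*}(W-\hat W)$. By the pilot bound, each has $C^\beta$ norm at most $Cn^{-c_0}$ with overwhelming probability. Set each to zero when its bound fails.

The three training parts are disjoint, and only the first uses outcomes. Hence $(\mathsf b_Q,\mathsf w_Q,Q)$, $(\mathsf b_\mu,\mathsf w_\mu)$ and $(\Delta_1,\Delta_2)$ are independent given $\mathcal G$. Moreover, $\Delta_2$ is independent of $\mathcal G$.

Work on the intersection of all the events of overwhelming probability above. Given the training data and mechanisms, the mean of (2) minus $\theta$ is

$$
\langle e_Q,\nu_0\mu-\tilde f_k^a\hat\Omega\rangle+\langle e_\mu,\hat Q(\nu_0-f_p^{a^*}\hat W)\rangle
=\langle e_Q,\Delta_1\rangle+\langle e_\mu,Q\Delta_2\rangle+\langle e_Qe_\mu,\Delta_2\rangle . \tag{D.1}
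$$

We show that each term on the right has mean square $\lesssim\epsilon n^{-2c_0}$.

For the first term, condition on $\mathcal G$ and $\Delta_1$, and use assertions 2 and 3 of Proposition 1.

For the second, the law of outcome mechanism $k$ given $\mathcal G$ is at most $B^2\Gamma_Y$. At the cost of this factor, we may take $Q$ independent of $(e_\mu,\Delta_2)$. The same two assertions then apply with $g=Q\Delta_2$.

For the third, write $e_Qe_\mu=\mathsf b_Q\mathsf b_\mu+\mathsf w_Q\mathsf b_\mu+e_Q\mathsf w_\mu$. Conditional independence gives

$$
\mathbb E\langle\mathsf b_Q,\mathsf b_\mu\Delta_2\rangle^2\lesssim\epsilon\,\mathbb E\|\mathsf b_\mu\Delta_2\|_\gamma^2\lesssim\epsilon n^{-2c_0},
$$

$$
\mathbb E\langle\mathsf w_Q,\mathsf b_\mu\Delta_2\rangle^2\lesssim n^{-1}\mathbb E\|\mathsf b_\mu\Delta_2\|^2\lesssim n^{-1-2c_0},
$$

$$
\mathbb E\langle\mathsf w_\mu,e_Q\Delta_2\rangle^2\le Cn^{-1-2c_0}\,\mathbb E\int V_\mu\,\mathbb E(e_Q^2\mid\mathcal G)\lesssim n^{-1-2c_0}.
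$$

The last line uses that $V_\mu$ is $\mathcal G$-measurable. None of these bounds requires $k\ne p$.

It remains to bound the centered part of the difference from the oracle. We have $\hat b-b=\int(Qe_\mu+\mu e_Q+e_Qe_\mu)\,dm$. So the estimated and oracle summands differ in conditional mean square by at most

$$
C\big(\|e_Q\|^2+\|e_\mu\|^2+\|e_Qe_\mu\|^2+n^{-2c_0}\big). \tag{D.2}
$$

Since $\sup_x\mathbb E\{e_Q(x)^2\mid\mathcal G\}\lesssim1$, we have $\mathbb E\|e_Qe_\mu\|^2\lesssim\mathbb E\|e_\mu\|^2$. So (D.2) has expectation $\lesssim\delta^2$, and the centered part has mean square $\lesssim\delta^2/n$.

The oracle is bounded, and by Hoeffding's inequality it lies in $[-1,2]$ with overwhelming probability. On that event, clipping cannot increase the distance to it. The exceptional events contribute $O(n^{-2})$ in total, since the clipped estimator is bounded. Therefore $n\,\mathbb E(\hat\theta-\theta^{\rm or})^2\lesssim\delta^2$, which proves the theorem. $\square$

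*Proof of Corollary 1.* Given the mechanisms, $\zeta_{k,p}^{\rm or}$ is unbiased and is a sum of at most three independent averages of bounded variables. The Berry–Esseen theorem applies, and the oracle variance estimate is consistent. A sample standard deviation is a seminorm of the summands. So (D.2) shows that estimating the summands changes $\hat\sigma_{k,p}$ by $o_P(1)$. Theorem 1 now gives (i).

For (ii), each of $\zeta,\xi,\eta,\iota$ is 1-Lipschitz for the norm $(\sum_{k,p}w_kw_p'x_{k,p}^2)^{1/2}$, because the ANOVA decomposition is orthogonal. Average the bound of Theorem 1 and the oracle's $O(1/n)$ variance over $(k,p)$. $\square$

## Appendix E. Proof of Theorem 2

The perturbations are of the usual bump type (Birgé and Massart, 1995; Robins et al., 2009).

**Perturbations.** Divide the $d$ continuous coordinates into cubes $\Lambda$ of side $h=1/\lceil(nN_0)^{1/(4\alpha+d)}\rceil$. Take a nonzero smooth function $\chi$, bounded by $1$ and compactly supported in the open unit cube, that integrates to zero in its last coordinate. Let $\chi_\Lambda$ be its translate rescaled to $\Lambda$. For finite $\mathcal M$, multiply $\chi_\Lambda$ by $\varsigma(m)=1(m=m_1)-1(m=m_2)$, where $m_1\ne m_2$.

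For independent uniform signs $v_\Lambda$ and a small constant $\tau>0$, put

$$
g_v=\tau h^\alpha\sum_\Lambda v_\Lambda\chi_\Lambda .
$$

Then $\|g_v\|_{C^\alpha}\le C\tau$ and $\int g_v\,dm=0$. Also $\|g_v\|^2\asymp\tau^2h^{2\alpha}$, and this norm does not depend on $v$.

In all three cases, outcomes are Bernoulli, $\pi_s^a=1/2$, no data are missing and $Q_s^{a^*}=1/2$. Covariate densities are uniform unless stated otherwise. Let $\mu_0$ be the uniform density on $\mathcal M$.

**Case (a).** With independent uniform signs $x_s$, take

$$
Q_s^a=\tfrac12+x_sg_v,\qquad\mu_s^a=\mu_0,\qquad\mu_s^{a^*}=\mu_0(1+g_v).
$$

For each fixed $v$, Assumption 3 holds. With $x=x_k$, we have $\zeta_{k,p}=-x\mu_0\|g_v\|^2$. Let group 1 be arm $a$ of study $k$, and let group 2 be all other study participants.

**Case (b).** With a uniform sign $x$, take

$$
Q_s^a=\tfrac12+g_v,\qquad\mu_s^a=\mu_0(1+\varsigma/2),\qquad\mu_s^{a^*}=\mu_0,\qquad\nu_0=1+xg_v(\cdot,m_1).
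$$

Then $\zeta_{k,p}=x\mu_0\|g_v(\cdot,m_1)\|^2$. Let group 1 be the target sample, and let group 2 be the participants of the $K$ outcome studies.

**Case (c).** Use the construction of (a), but draw $v$ independently for each study. The pairs of mechanisms are then independent and identically distributed. Let groups 1 and 2 be the two arms of study $k$, with group 1 the arm $a$.

**The common bound.** In each case, observations outside the two groups carry no information about $x$. Condition on all treatment arms, on the cube containing each observation, and on the signs $x_s$ for $s\neq k$. These variables are independent of $(x,v)$, and the cube labels are independent and uniform.

Given $x$, the cubes are now independent. Within $\Lambda$, the law of group 1 depends only on $xv_\Lambda$, and that of group 2 only on $v_\Lambda$. Write their densities as $\bar p_1(1+xv_\Lambda t_1)$ and $\bar p_2(1+v_\Lambda t_2)$. Averaging over $v_\Lambda$ gives the joint density

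$$
\bar p_1\bar p_2(1+xt_1t_2).
$$

Its $\chi^2$ divergence from $\bar p_1\bar p_2$ is $(\int t_1^2\bar p_1)(\int t_2^2\bar p_2)$. Let $p_i^\pm=\bar p_i(1\pm t_i)$, and suppose that group $i$ has $n_{i,\Lambda}$ observations in the cube. Subadditivity of squared Hellinger distance gives

$$
\int t_i^2\bar p_i=\int\frac{(p_i^+-p_i^-)^2}{2(p_i^++p_i^-)}\le\int\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2\le Cn_{i,\Lambda}\tau^2h^{2\alpha}.
$$

The groups are disjoint and have sizes at most $n$ and $N_0$. Hence $\mathbb E\sum_\Lambda n_{1,\Lambda}n_{2,\Lambda}\le nN_0h^d$. By the chain rule, the Kullback–Leibler divergence of the data law given $x$ from a reference law not depending on $x$ is at most

$$
C\tau^4nN_0h^{4\alpha+d}\le C\tau^4 .
$$

For small $\tau$, Pinsker's inequality shows that the laws given $x=1$ and $x=-1$ are within total variation distance $1/2$. Every rule for guessing $x$ therefore errs with probability at least $1/4$.

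The two possible values of $\zeta_{k,p}$ are opposite numbers of order $h^{2\alpha}\asymp(nN_0)^{-2\alpha/(4\alpha+d)}$. So the stated error bound holds on average over the construction. It therefore holds for at least one distribution in the model. $\square$
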